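# On the Optimal Learning Accuracy Attainable from an Approximate Kernel Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is trained on a kernel matrix that is accurate only in spectral norm, and it predicts with the true kernel. We determine the best excess risk that any such learner can guarantee for the square loss, and how it improves when $q$ products with the exact matrix are allowed. If $\eta$ is the normalized error of the matrix, the approximation costs an excess risk of order $\eta^{1-3^{-(q+1)}}$. The exponents are thus $2/3, 8/9, 26/27,\dots$, and about $\log_3\log(1/\eta)$ exact products are necessary and sufficient to reach order $\eta$. The usual analysis of iterative refinement asks for order $\log(1/\eta)$ products. The upper bound is attained by ridge regression with a rapidly decreasing ridge. The lower bound covers adaptive randomized algorithms and nonlinear prediction rules. Approximations from below, such as the Nyström approximation, attain order $\eta$ with no exact product.

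## 1 Introduction

Large kernel machines are often trained on a surrogate $\mathbf K'$ of the $m\times m$ kernel matrix $\mathbf K$. Cortes, Mohri and Talwalkar (2010) studied this practice in a model with two distinctive features. The surrogate is described only by the error $\|\mathbf K'-\mathbf K\|_2$, and predictions are made with the true kernel. They bounded the resulting change in the hypothesis of several algorithms, among them kernel ridge regression (KRR), and estimated how large an error is acceptable.

Such bounds concern an algorithm that treats $\mathbf K'$ as exact. A learner who knows that it is inexact could change the algorithm, use the true kernel values of a test point nonlinearly, or make a few expensive passes over $\mathbf K$. How much of the loss in accuracy is unavoidable, and how much does each exact pass remove?

Later work has addressed neighboring questions. Sutherland and Schneider (2015) and Christmann *et al.* (2018) extended the stability bounds. Bach (2013) and Rudi *et al.* (2015) gave sharp guarantees for Nyström estimators. The lower bounds of Cesa-Bianchi *et al.* (2015) and Fernández *et al.* (2019) restrict the number of entries read or the rank, and concern algorithms that output a coefficient vector.

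The closest algorithms are dual random projection and its iterative versions (Zhang *et al.*, 2013; Lacotte and Pilanci, 2022), and preconditioned solvers (Avron *et al.*, 2017; Rudi *et al.*, 2017). Their guarantees give geometric convergence at a fixed ridge. For an arbitrary approximation with normalized error $\eta$, this type of analysis gives an excess risk of order $\eta^{1-1/(2q+3)}$ after $q$ passes (see Section 2.1).

We show that the optimal order is $\eta^{1-3^{-(q+1)}}$. For $q=0$, the upper bound is a routine perturbation estimate, and our contribution is that no learner improves on it. For $q\ge1$, both bounds appear to be new. We borrow three general ideas: decreasing the regularization in stages (e.g., Marteau-Ferey *et al.*, 2019), doubly exponential schedules as in batched bandits (Perchet *et al.*, 2016), and hiding a chain of directions by random rotations (e.g., Woodworth and Srebro, 2016). In our chain, each link lies at a different scale of the spectrum, and the last link must stay hidden at test time.

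Section 2 states and proves the main theorem. Section 3 treats approximations from below.

## 2 Minimax Analysis

Let $K$ be a positive semidefinite kernel with $K(x,x)\le1$, and let $\|\cdot\|_K$ be the norm of its reproducing kernel Hilbert space. The sample consists of $m$ i.i.d. pairs $(x_i,y_i)$ with $|y_i|\le1$. We write $R(h)=\mathbb E(h(x)-y)^2$ for the risk, $\widehat R(h)$ for the empirical risk, and $\mathbf k_x=(K(x,x_i))_{i\le m}$.

A *$q$-pass learner* receives the labels $\mathbf y$, numbers $\epsilon>0$ and $\Lambda\ge1$, and a symmetric positive semidefinite matrix $\mathbf K'$ with
$$\|\mathbf K'-\mathbf K\|_2\le\epsilon m .$$
It may request $q$ products $\mathbf K\mathbf v$, choosing the vectors adaptively and at random, and it has no other access to the inputs. It returns any measurable function $\psi:\mathbb R^m\to\mathbb R$ and predicts $h'(x)=\psi(\mathbf k_x)$. The scenario of Cortes *et al.* (2010) has $q=0$ and $\psi$ linear. Define
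$$\mathcal E_q=\inf_{\text{learners}}\ \sup\ \Big(\mathbb E\,R(h')-\inf_{\|h\|_K\le\Lambda}R(h)\Big),$$
where the supremum is over kernels, distributions, and rules producing an admissible $\mathbf K'$ from the sample. Throughout,
$$\eta=\epsilon\Lambda^2\le1,\qquad \gamma_q=1-3^{-(q+1)} .$$

**Theorem 1.** *For all $q\ge0$ and $m\geq 1$,*
$$\mathcal E_q\le 6\,\eta^{\gamma_q}+49\,\Lambda/\sqrt m .$$
*There are absolute constants $c,C>0$ such that, if $\eta^{1-\gamma_q}\le c/(q+1)$ and $m\ge C(q+1)^6$, then*
$$\mathcal E_q\ge c\,\eta^{\gamma_q}.$$

Both proofs use the scales
$$n=q+1,\qquad \tau_j=\eta^{3^{-j}},\qquad \rho_0=1,\qquad \rho_j=\tau_1\cdots\tau_j .$$
They satisfy $\tau_1\le\dots\le\tau_n\le1$, $\ \rho_j^2\tau_j=\eta$, and $\rho_n^2=\eta^{\gamma_q}$.

### 2.1 Ridge regression with a decreasing ridge

Let $\lambda_j=4\epsilon/\tau_j$. The algorithm computes $\boldsymbol\alpha_1=(\mathbf K'+m\lambda_1\mathbf I)^{-1}\mathbf y$ and, for $j=2,\dots,n$,
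$$\boldsymbol\alpha_j=(\mathbf K'+m\lambda_j\mathbf I)^{-1}\Big(\mathbf y-\frac{\lambda_{j-1}}{\lambda_j}(\mathbf K-\mathbf K')\boldsymbol\alpha_{j-1}\Big). \tag{1}$$
It uses $q$ exact products and returns $h'(x)=\boldsymbol\alpha_n^\top\mathbf k_x$. The large factor $\lambda_{j-1}/\lambda_j$ appears because the quantity that varies little with the ridge is the residual $m\lambda_j\boldsymbol\alpha_j$.

The empirical part of the analysis applies to any convex loss $\ell(\cdot,y)\ge0$ with a 2-Lipschitz derivative and $\ell(0,y)\le1$. This includes the square, logistic and squared hinge losses, so we give it in that generality.

Equip $\mathbb R^m$ with the inner product $\langle\mathbf a,\mathbf b\rangle_m=\mathbf a^\top\mathbf b/m$. Let $L(\mathbf f)=\frac1m\sum_i\ell(f_i,y_i)$ and $\mathbf r(\mathbf f)_i=-\frac12\ell'(f_i,y_i)$. For the square loss, $\mathbf r(\mathbf f)=\mathbf y-\mathbf f$. The standard inequalities for smooth convex functions are $\|\mathbf r(\mathbf f)\|_m^2\le L(\mathbf f)$ and
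$$\|\mathbf r(\mathbf f')-\mathbf r(\mathbf f)\|_m^2\le L(\mathbf f')-L(\mathbf f)+2\langle\mathbf r(\mathbf f),\mathbf f'-\mathbf f\rangle_m\le\|\mathbf f'-\mathbf f\|_m^2. \tag{2}$$

Put $\mathbf A=\mathbf K/m$, $\mathbf A'=\mathbf K'/m$ and $\mathbf E=\mathbf A-\mathbf A'$. Starting from $\mathbf g_0=0$, stage $j$ solves
$$\mathbf g_j=\mathbf r(\mathbf f_j),\qquad \mathbf f_j=(\mathbf A'\mathbf g_j+\mathbf E\mathbf g_{j-1})/\lambda_j. \tag{3}$$
A solution exists, since (3) is the optimality condition for minimizing $L(\mathbf A'^{1/2}\mathbf w+\mathbf E\mathbf g_{j-1}/\lambda_j)+\lambda_j\|\mathbf w\|_m^2$. Set $\boldsymbol\alpha_j=\mathbf g_j/(m\lambda_j)$. For the square loss, this is (1).

Let $F_\lambda(h)=\widehat R(h)+\lambda\|h\|_K^2$, and let $\mathbf h$ denote the vector of values of $h$ on the sample. Suppose that $\mathbf g=\mathbf r(\mathbf f)$ and $h'(x)=\mathbf g^\top\mathbf k_x/(m\lambda)$. Then $\langle\mathbf g,\mathbf h\rangle_m=\lambda\langle h',h\rangle_K$ for every $h$. Applying (2) with $\mathbf f'=\mathbf h'$ and with $\mathbf f'=\mathbf h$ gives
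$$\widehat R(h')-\widehat R(h)\le2\lambda\langle h',h-h'\rangle_K+\|\mathbf h'-\mathbf f\|_m^2 .$$
Hence, for every $h$,
$$F_\lambda(h')\le F_\lambda(h)+\|\mathbf h'-\mathbf f\|_m^2. \tag{4}$$

**Proposition 1.** *The hypothesis $h'(x)=\boldsymbol\alpha_n^\top\mathbf k_x$ defined by (3) satisfies, for every $h$ with $\|h\|_K\le\Lambda$,*
$$F_{\lambda_n}(h')\le\widehat R(h)+6\,\eta^{\gamma_q}.$$

*Proof.* Let $h_j^*$ minimize $F_{\lambda_j}$, with minimum $\Gamma_j$, and let $\mathbf g_j^*=\mathbf r(\mathbf h_j^*)$. By optimality, $h_j^*(x)=\mathbf g_j^{*\top}\mathbf k_x/(m\lambda_j)$. The sequence $\Gamma_j$ is nonincreasing, and $\Gamma_j\le\widehat R(h)+4\rho_j^2$ because $\lambda_j\Lambda^2=4\rho_j^2$. Define $s\ge0$ by
$$s^2=\widehat R(h)+4\rho_n^2-\Gamma_n .$$

We first compare the exact solutions. For $j\ge2$, the left inequality of (2) and the optimality of $h_j^*$ give
$$\|\mathbf g^*_{j-1}-\mathbf g_j^*\|_m^2\le F_{\lambda_j}(h^*_{j-1})-\Gamma_j\le\Gamma_{j-1}-\Gamma_n\le4\rho_{j-1}^2+s^2. \tag{5}$$
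Also $\|\mathbf g_1^*\|_m^2\le\Gamma_1\le F_{\lambda_1}(0)\le1$.

Next let $\mathbf e_j=\mathbf g_j-\mathbf g_j^*$ and $d_j=\|\mathbf g_{j-1}-\mathbf g_j^*\|_m$. Adding the left inequality of (2) to its counterpart with $\mathbf f$ and $\mathbf f'$ exchanged yields
$$\|\mathbf e_j\|_m^2\le\langle\mathbf e_j,\mathbf h_j^*-\mathbf f_j\rangle_m=-\frac1{\lambda_j}\big\langle\mathbf e_j,\ \mathbf A'\mathbf e_j+\mathbf E(\mathbf g_{j-1}-\mathbf g_j^*)\big\rangle_m .$$
Since $\mathbf A'\succeq0$ and $\|\mathbf E\|_2\le\epsilon$,
$$\|\mathbf e_j\|_m\le\frac{\epsilon}{\lambda_j}d_j=\frac{\tau_j}4d_j. \tag{6}$$
Thus $d_1\le1$ and, by (5), $d_{j+1}\le\frac14\tau_jd_j+2\rho_j+s$. As $\tau_j\rho_{j-1}=\rho_j$, induction gives $d_j\le\frac43(2\rho_{j-1}+s)$.

Finally, $\mathbf h'-\mathbf f_n=\mathbf E(\mathbf g_n-\mathbf g_{n-1})/\lambda_n$, so
$$\|\mathbf h'-\mathbf f_n\|_m\le\frac{\tau_n}4\cdot\frac54d_n\le\rho_n+\frac s2 .$$
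By (4), $F_{\lambda_n}(h')\le\Gamma_n+2\rho_n^2+s^2/2\le\widehat R(h)+6\rho_n^2$. □

We can now prove the upper bound of Theorem 1. If $\Lambda>\sqrt m$, it suffices to predict zero. Otherwise, increase $\epsilon$ if necessary so that $\eta^{\gamma_q}\ge\Lambda/\sqrt m$, run (1), and clip the predictions to $[-1,1]$. By Proposition 1 and Lemma 3 (see Appendix), the expected excess risk is at most
$$6\eta^{\gamma_q}+\frac{32\Lambda^2}{m\eta^{\gamma_q}}+\frac{11}{\sqrt m}\le6\eta^{\gamma_q}+\frac{43\Lambda}{\sqrt m}.$$
The possible increase of $\epsilon$ adds at most $6\Lambda/\sqrt m$.

With a single ridge $\lambda\ge\epsilon$, (1) is ordinary iterative refinement. Inequalities (4) and (6) then give $\lambda\Lambda^2+4(\epsilon/\lambda)^{2q+2}$, whose minimum is of order $\eta^{1-1/(2q+3)}$. That bound needs twelve passes to reach the exponent $26/27$, which Proposition 1 reaches in two.

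### 2.2 Arbitrary learning algorithms

We now prove the lower bound. Assume that $\tau_n\le c/n$, where $c$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $c$. Vector norms in this section are Euclidean.

**The kernels.** Consider the tree formed by a path $0,1,\dots,q$ and two leaves $n$ and $n+1$ attached to $q$. The root is $0$, and $j^-$ denotes the parent of $j$. Let $d=100n^2$ and $D=(n+1)d$. An input is a vector $z=(z_0,z_1,\dots,z_{n+1})$ with $z_0\in\{-1,1\}$ and $z_j\in\mathbb R^d$ for $j\ge1$. Its label is $y=-z_0$, and we write $\xi=(z_1,\dots,z_{n+1})\in\mathbb R^D$.

Set $\sigma_0=1$ and
$$\sigma_j=\frac{2^{j-n}\rho_j}{16},\quad \mu_j=\frac{\epsilon}{32\tau_j}\quad(1\le j\le n),\qquad \sigma_{n+1}=\sigma_n,\quad\mu_{n+1}=2\mu_n .$$
Let $t_j=\sigma_j/\sigma_{j^-}$. Then $t_j\le2\tau_j\le1/2$ for $j\le n$, and $t_{n+1}=t_n$.

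Draw $G_1,\dots,G_{n+1}$ independently. Here $G_j$ is a uniform unit vector of $\mathbb R^d$ if $j^-=0$, and a Haar orthogonal $d\times d$ matrix otherwise. Define
$$K(z,z')=\sum_{j=1}^{n+1}\mu_j\big\langle z_j-t_jG_jz_{j^-},\ z'_j-t_jG_jz'_{j^-}\big\rangle,\qquad K'(z,z')=\sum_{j=1}^{n+1}\mu_j\langle z_j,z_j'\rangle .$$
Write $K(z,z')=z^\top\mathbf Mz'$ and $K'(z,z')=z^\top\mathbf M'z'$. The nonzero off-diagonal blocks of $\mathbf M-\mathbf M'$ are the matrices $-\mu_jt_jG_j$ and their transposes. Its $j$th diagonal block is $\sum_{i:\,i^-=j}\mu_it_i^2\,\mathbf I$, which is not random.

We have $\mu_jt_j\le\epsilon/16$ for $j\le n$ and $\mu_{n+1}t_{n+1}\le\epsilon/8$. The norms of the blocks in any block row therefore sum to at most $11\epsilon/32$, and
$$\|\mathbf M-\mathbf M'\|_2\le\epsilon/2,\qquad \|\mathbf M\|_2\le2\mu_1+\epsilon/2\le\eta^{2/3}. \tag{7}$$

**The distribution.** Let $Q$ be the law under which $y$ is a uniform sign and $\xi$ is an independent standard Gaussian vector. The data distribution $P$ is $Q$ conditioned on $\|\xi\|^2\le\eta^{-1/2}$, and the input space is the support of $P$. By (7), $K(z,z)\le1$ on this space. Since $\eta\le(c/n)^{3^n}$, we have $\eta^{-1/2}\ge10D$. The conditioning thus removes a mass of at most
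$$2^{D/2}\exp(-\eta^{-1/2}/4)\le\eta^2. \tag{8}$$

Let $\mathbf Z$ be the matrix whose rows are the training inputs. On the event $\Omega=\{\|\mathbf Z^\top\mathbf Z\|_2\le2m\}$, the learner receives $\mathbf K'=\mathbf Z\mathbf M'\mathbf Z^\top$, which is admissible by (7). Otherwise it receives $\mathbf K$. Under $P$ we have $\mathbb E\,zz^\top\preceq\mathbf I$ and $\mathbb E\|z\|^4\le(D+3)^2$. Chebyshev's inequality in Frobenius norm gives $\Pr(\Omega)\ge1/2$ once $m\ge Cn^6$. Note that $\mathbf Z$ is independent of the $G_j$.

**The competitor.** Let $v_0=1$ and $v_j=G_jv_{j^-}$. These are unit vectors. Define
$$\theta=(\sigma_jv_j)_{j\ge1},\qquad u=\xi+y\theta,\qquad h(z)=\theta^\top u .$$
Then $\|\theta\|\le\tau_1=\eta^{1/3}$. Define an invertible matrix $\mathbf T$ by $(\mathbf Tu)_j=u_j-t_jG_ju_{j^-}$, with the convention $u_0=0$. Substitution shows that $(\mathbf Tu)_j=z_j-t_jG_jz_{j^-}$. Hence
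$$K(z,z')=u^\top\mathbf Su',\qquad \mathbf S=\mathbf T^\top\mathbf S_0\mathbf T,\qquad\mathbf S_0=\operatorname{diag}(\mu_j\mathbf I).$$
Solving the two triangular systems gives $\mathbf T^{-\top}\theta=(\beta_jv_j)_j$ and $\mathbf S^{-1}\theta=(\omega_jv_j)_j$, with the nonrandom coefficients
$$\beta_j=\frac1{\sigma_j}\sum_{i\text{ in the subtree of }j}\sigma_i^2\le2\sigma_j,\qquad \omega_j=\frac{\beta_j}{\mu_j}+t_j\omega_{j^-},\quad\omega_0=0 .$$
Since $h(z)=\sum_j\beta_j\langle v_j,(\mathbf Tu)_j\rangle$,
$$\|h\|_K^2\le4\sum_{j=1}^{n+1}\frac{\sigma_j^2}{\mu_j}\le\frac{\Lambda^2}2\Big(\frac43+\frac12\Big)\le\Lambda^2 .$$
The two leaves have the same parent and the same values of $t_j$ and $\beta_j$, so
$$\omega_n-\omega_{n+1}=\frac{\sigma_n}{2\mu_n}. \tag{9}$$

**The information in the passes.** Fix $\mathbf Z\in\Omega$ and the learner's random seed. A pass returns $\mathbf Z\mathbf Ma$, where $a=\mathbf Z^\top\mathbf v$. We give the learner more information: each pass reveals $G_ia_{i^-}$ and $G_i^\top a_i$ for all $i$, and pass $j$ also reveals all of $G_j$. Let $\mathcal F_j$ be the information available after pass $j$. It determines $v_1,\dots,v_j$.

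**Lemma 1.** *For each leaf $i\in\{n,n+1\}$ there is an $\mathcal F_q$-measurable vector $b_i$ with $\mathbb E\|b_i\|^2\le1/49$ such that*
$$v_i=b_i+\sqrt{1-\|b_i\|^2}\,\zeta_i. \tag{10}$$
*Given $\mathcal F_q$, the vectors $\zeta_n,\zeta_{n+1}$ are independent, and $\zeta_i$ is uniform on the unit sphere of a known subspace $W_i$ of dimension at least $d-2q$.*

*Proof.* For $q=0$, take $b_i=0$. Now let $q\ge1$. A Haar matrix $G$, conditioned on its restriction to a subspace $U$, acts on $U^\perp$ as a uniform isometry onto $(GU)^\perp$. Revealing $Ga$ or $G^\top a$ adjoins $a$ or $G^\top a$, respectively, to $U$.

Each query is determined by the earlier answers. By induction on the passes, the matrices $G_i$ with $i>j$ are therefore independent given $\mathcal F_j$. For $i\ge2$, each is Haar conditioned on its restriction to a subspace $U_{i,j}$ of dimension at most $2j$.

For $i\ge2$, let $\Pi_i$ be the orthogonal projection onto $U_{i,i^-}$ and set $b_i=G_i\Pi_iv_{i^-}$. Set $b_1=0$. Since $\mathcal F_{i^-}$ determines $v_{i^-}$, the representation (10) holds for every $i$ conditionally on $\mathcal F_{i^-}$.

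Let $i\ge2$ and $j=i^-$. The projection $\Pi_i$ is determined by $\mathcal F_{j-1}$ and $G_i$. Given $\mathcal F_{j-1}$, it is thus independent of the centered vector $\zeta_j$. Its rank is at most $2q$, so
$$\mathbb E\|b_i\|^2=\mathbb E\|\Pi_iv_j\|^2\le\mathbb E\|b_j\|^2+\frac{2q}{d-2q}.$$
Summing along the path to a leaf gives $\mathbb E\|b_i\|^2\le 2q^2/(d-2q)\le1/49$. □

**The information at test time.** The true kernel values of a test point reveal one linear combination of the two unknown leaf contributions. By (9), the competitor uses a different combination.

**Lemma 2.** *Fix $\mathbf Z\in\Omega$ and the seed, and draw a test point $z$ from $Q$. With probability at least $1/2$ over $z$ and the $G_j$,*
$$|h'(z)-h(z)|\ge\delta\sigma_n/2,\qquad\text{where }\delta=10^{-4}.$$

*Proof.* Let $k=\mathbf Su$ and $X_j=\langle v_j,k_j\rangle$. The kernel value between $z$ and a training point with coordinates $\xi'$ and label $y'$ is $\xi'^\top k+y'\theta^\top k$, and $\theta^\top k=\sum_j\sigma_jX_j$. The values $X_1,\dots,X_q$ are determined by $\mathcal F_q$ and $k$. Hence $h'(z)$ is a function of
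$$\mathcal I=(\mathcal F_q,\ k,\ X_n+X_{n+1}).$$
On the other hand, $h(z)=\theta^\top\mathbf S^{-1}k=\sum_j\omega_jX_j$. By (9), there is a function $\widehat Y$ of $\mathcal I$ such that
$$h'(z)-h(z)=\frac{\sigma_n}2(\widehat Y-Y),\qquad Y=X_n/\mu_n .$$
We must show that $\Pr(|\widehat Y-Y|\le\delta)\le1/2$. This event is determined by $k$ and the $G_j$.

We first simplify the law of $k$. Write $\mathbf S=\mathbf S_0(\mathbf I+\Delta)$. The matrix $\mathbf S-\mathbf S_0$ is a principal submatrix of $\mathbf M-\mathbf M'$. Using (7) and $\tau_{j-1}=\tau_j^3$, we get
$$\|\Delta\|_F\le\tfrac\epsilon2\|\mathbf S_0^{-1}\|_F\le16\sqrt{2d}\,\tau_n=O(c).$$
Fix the $G_j$. By the formula for the relative entropy of Gaussians and Pinsker's inequality, the laws of $(\mathbf I+\Delta)(\xi+y\theta)$ and $\xi$ are at total variation distance $O(\|\Delta\|_F+\|\theta\|)\le1/4$. It is therefore enough to bound the probability by $1/4$ when $k$ is replaced by $\mathbf S_0\xi$, with $\xi$ standard Gaussian and independent of the $G_j$.

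After this replacement, $Y=\langle v_n,\xi_n\rangle$. With $Y'=\langle v_{n+1},\xi_{n+1}\rangle$, the information $\mathcal I$ is equivalent to $(\mathcal F_q,\xi,Y+2Y')$. Let $\mathcal G$ be the event that, for both leaves $i$, we have $\|b_i\|^2\le3/4$ and the projection of $\xi_i$ on $W_i$ has squared norm at least $\dim(W_i)/4$. Since $\dim W_i\ge98$, Lemma 1 and the inequalities of Markov and Chebyshev give
$$\Pr(\mathcal G^c)\le2\Big(\frac4{147}+\frac{32}{9\cdot98}\Big)<0.13 .$$

A coordinate of a uniform unit vector in dimension $d'\ge3$ has density at most $\sqrt{d'}$. On $\mathcal G$, conditionally on $(\mathcal F_q,\xi)$, the variables $Y$ and $Y'$ are thus independent with densities at most $4$. The pair $(Y,Y+2Y')$ then has density at most $8$, and $\widehat Y$ is a function of its second coordinate. The region where $|Y+2Y'|\le10$ and $|\widehat Y-Y|\le\delta$ has area $40\delta$.

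Unconditionally, $Y+2Y'$ is centered with variance $5$, so $\Pr(|Y+2Y'|>10)\le0.05$. Altogether,
$$\Pr(|\widehat Y-Y|\le\delta)\le0.13+0.05+320\,\delta<1/4. \qquad\square$$

*Proof of the lower bound of Theorem 1.* We may assume $|h'|\le1$, since clipping does not increase the risk. Fix the $G_j$, the sample and the seed. Both $h'$ and $h$ are then functions of $u$. Under $Q$ we have $\mathbb E[y\mid u]=\tanh(\theta^\top u)=\tanh h$. Therefore
$$\begin{aligned}R_Q(h')-R_Q(h)&=\mathbb E_Q(h'-\tanh h)^2-\mathbb E_Q(h-\tanh h)^2\\&\ge\tfrac12\mathbb E_Q(h'-h)^2-2\,\mathbb E_Q(h-\tanh h)^2 .\end{aligned}$$
Since $|h-\tanh h|\le|h|^3/3$, the last term is $O(\|\theta\|^6)=O(\eta^2)$. By (8), $R_P(h')\ge R_Q(h')-4\eta^2$ and $R_P(h)\le R_Q(h)+O(\eta^2)$.

Now average over the $G_j$, the sample and the seed. Lemma 2 and $\Pr(\Omega)\ge1/2$ give
$$\mathbb E\big[R_P(h')-R_P(h)\big]\ge\frac{\delta^2\sigma_n^2}{32}-O(\eta^2).$$
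Here $\sigma_n^2=\eta^{\gamma_q}/256\ge\eta/256$ and $\eta\le c^3$. For small enough $c$, the right-hand side is at least $c\,\eta^{\gamma_q}$. Some realization of the $G_j$ attains at least this average. □

The obstacle is the number of rounds of adaptivity. If $q\ge1$ and each pass multiplies $\mathbf K$ by $p$ vectors at once, the same proof applies with $d=100pn^2$ and with $2pq$ in place of $2q$. It gives the same lower bound when $\tau_n\le c/(n\sqrt p)$ and $m\ge Cp^2n^6$.

### 2.3 Acceptable error and number of passes

Cortes *et al.* (2010) suggest that KRR retains an accuracy of order $1/\sqrt m$ when $\|\mathbf K'-\mathbf K\|_2\ll\lambda_0^2m^{3/4}$, where $\lambda_0$ is the normalized ridge. For the usual choice $\lambda_0\asymp m^{-1/2}$, this threshold is $m^{-1/4}$. Theorem 1 gives the exact threshold over all learners.

**Corollary 1.** *(a) Fix $q$ and $\Lambda$. Then $\mathcal E_q=O(1/\sqrt m)$ if and only if $\epsilon m=O\big(m^{1-1/(2\gamma_q)}\big)$. For $q=0,1,2$, the acceptable spectral errors are of order $m^{1/4}$, $m^{7/16}$ and $m^{25/52}$.*

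*(b) Fix $C_1\ge17$. As $\eta\to0$, the least $q$ for which $\limsup_{m\to\infty}\mathcal E_q\le C_1\eta$ is $(1+o(1))\log_3\log(1/\eta)$.*

*Proof.* Part (a) follows from the two bounds and the monotonicity of $\mathcal E_q$ in $\epsilon$. For (b), recall that $\eta^{\gamma_q}=\eta/\tau_n$. If $3^n\ge\log(1/\eta)$, then $\tau_n\ge1/e$, and the limit is at most $6e\eta\le17\eta$. Conversely, the lower bound forces $\tau_n\ge c/\max(n,C_1)$, that is, $3^n\log(\max(n,C_1)/c)\ge\log(1/\eta)$. □

Exponents above $1/2$ are possible only because the true kernel is used at test time. To see this, let $y$ be a uniform sign, let $x=\sqrt\epsilon\,y$, and approximate the linear kernel by $K'\equiv0$. Any prediction that sees the test point only through $K'$ has risk at least $1$, while $h(x)=\Lambda x$ has risk $(1-\sqrt\eta)^2\le1-\sqrt\eta$.

## 3 Application to the Nyström Method

The Nyström approximation (Williams and Seeger, 2000) and the incomplete Cholesky decomposition satisfy $\mathbf K'\preceq\mathbf K$. The norm of the error does not record this property, but the optimal rate depends on it. Let $\mathcal E_q^-$ be the minimax excess risk under this additional constraint. The upper bound below is a version for the risk of the argument that Lacotte and Pilanci (2022, Theorem 1) use for parameter recovery.

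**Theorem 2.** *For every $q\geq0$ there is $c_q>0$ such that, for $m\ge C(q+1)^6$,*
$$c_q\,\eta\le\mathcal E_q^-\le\mathcal E_0^-\le2\eta+141\,\Lambda/\sqrt m .$$

*Proof.* Run one stage of (3) with $\lambda=2\epsilon$. Since $0\preceq\mathbf E\preceq\mathbf A$, we have $\mathbf E^2\preceq\epsilon\mathbf E\preceq\epsilon\mathbf A$. Thus
$$\|\mathbf h'-\mathbf f_1\|_m^2=\|\mathbf E\mathbf g_1\|_m^2/\lambda^2\le\epsilon\|h'\|_K^2 .$$
By (4), $F_\epsilon(h')\le\widehat R(h)+2\eta$ whenever $\|h\|_K\le\Lambda$. The upper bound follows from Lemma 3 as in Section 2.1, after increasing $\epsilon$ if necessary so that $\eta\ge\Lambda/\sqrt m$.

For the lower bound, take the instances of Section 2.2 with norm bound $1$ and error $\eta_0=(c/n)^{3^n}$. Multiply the kernel by $\epsilon$ and the labels by $\sqrt\eta$. The matrix $\mathbf K'=0$ is now an admissible approximation from below. The rescaled competitor has norm at most $\sqrt{\eta/\epsilon}=\Lambda$, and all risks are multiplied by $\eta$. A learner for the new instances yields one for the original instances, so $\mathcal E_q^-\ge c\,\eta_0^{\gamma_q}\eta$. □

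With $l\le m$ columns sampled uniformly with replacement, the Nyström approximation has $\epsilon=O(\log m/l)$ with probability at least $1-1/m$. This is the projection bound of Rudi *et al.* (2015), applied to the empirical distribution. The Nyström estimator analyzed by Cortes *et al.* (2010), without rank truncation and with a suitable ridge and clipping, therefore has expected excess risk $O(\Lambda^2\log m/l+\Lambda/\sqrt m)$. No assumption on the regression function is needed.

Approximation from above has no such advantage. Every admissible $\mathbf K'$ can be replaced by $\mathbf K'+\epsilon m\mathbf I\succeq\mathbf K$, at the cost of doubling $\epsilon$, so the lower bound of Theorem 1 still applies.

## 4 Conclusion

When an approximate kernel matrix is described only by its spectral error, the optimal cost of the approximation after $q$ exact passes is of order $\eta^{1-3^{-(q+1)}}$. With no pass, properly tuned KRR is optimal among all learners. With passes, the rescaled iteration (1) is optimal. For matrices of equal error, approximating from below is worth about $\log_3\log(1/\eta)$ exact passes.

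These are worst-case statements, and a particular approximation scheme may behave better. The lower bound assumes that a test point is seen only through $\mathbf k_x$. We have not determined the optimal rate when the approximate kernel can also be evaluated at test time, or for nonsmooth losses such as the hinge loss.

## A Lemma 3

The following is a standard consequence of Rademacher complexity bounds (Bartlett and Mendelson, 2002). Let $\bar h$ denote $h$ clipped to $[-1,1]$, so that $\widehat R(\bar h)\le\widehat R(h)$ for the square loss.

**Lemma 3.** *For every $\lambda>0$,*
$$\mathbb E\sup_h\big[R(\bar h)-\widehat R(\bar h)-\lambda\|h\|_K^2\big]\le\frac{128}{\lambda m}+\frac{11}{\sqrt m}.$$

*Proof.* For $j\ge0$, define $r_j>0$ by $\lambda r_j^2=4^j/\sqrt m$, and let $V_j=\sup_{\|h\|_K\le r_j}[R(\bar h)-\widehat R(\bar h)]$. The clipped loss is 4-Lipschitz with values in $[0,4]$. Symmetrization and contraction give $\mathbb EV_j\le8r_j/\sqrt m$, and bounded differences give $\operatorname{Var}V_j\le4/m$.

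Splitting according to the least $j$ with $\|h\|_K\le r_j$, the supremum in the lemma is at most
$$\frac1{4\sqrt m}+\sup_j\Big(V_j-\frac{\lambda r_j^2}4\Big)\le\frac1{4\sqrt m}+\frac{128}{\lambda m}+\sum_{j\ge0}\Big(V_j-\mathbb EV_j-\frac{\lambda r_j^2}8\Big)_+ .$$
Here we used $8r/\sqrt m-\lambda r^2/8\le128/(\lambda m)$. Since $(x-a)_+\le x^2/(4a)$ for $a>0$, the $j$th term of the sum has expectation at most $8\cdot4^{-j}/\sqrt m$. Summing proves the claim. □
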